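\documentclass[11pt]{article}

\usepackage{mathtools, amssymb, amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\ch}{\mathrm{ch}}

\begin{document}
\title{Batch codes with $n^{1-\gamma}$ requests and redundancy $n^{1-\widetilde\Omega(\gamma)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Wootters proved that a systematic linear $k$-batch code of length $N$, with $k\ge3$, has redundancy $\Omega(\sqrt{Nk})$. For $n$ information symbols and $k=n^{1-\gamma}$ requests, this gives $\Omega(n^{1-\gamma/2})$. The best constructions for small $\gamma$ have redundancy $n^{1-O(\gamma^2)}$, which leaves room for a much stronger lower bound. We show that the dependence on $\gamma$ in the lower bound is correct up to logarithmic factors. For every finite field, every fixed $\gamma\in(0,1)$ and all large $n$, we construct systematic linear $n^{1-\gamma}$-batch codes with redundancy $n^{1-\Omega(\gamma/\log^2(2/\gamma))}$. When $\gamma$ is a sufficiently small constant, this improves polynomially on earlier constructions, even on those of the weaker PIR codes. The proof uses a recursive variant of multiplicity codes in which the number of variables doubles at each level.
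\end{abstract}

\section{Introduction}

This paper concerns batch codes that serve almost as many requests as they have information symbols. We ask how far the known lower bound on their redundancy can be improved.

Batch codes were defined by Ishai, Kushilevitz, Ostrovsky and Sahai \cite{IKOS04}. They store data so that any $k$ requests, repetitions included, can be answered without reading any stored symbol twice. We use the primitive multiset version throughout.

\begin{definition}
Let $\F$ be a finite field. A linear map $C:\F^n\to\F^N$ is a \emph{linear $k$-batch code} if the following holds for all $i_1,\dots,i_k\in[n]$, not necessarily distinct. There are pairwise disjoint \emph{recovery sets} $R_1,\dots,R_k\subseteq[N]$ such that each $x_{i_j}$ is a fixed linear function of $C(x)|_{R_j}$. The code is \emph{systematic} if $C(x)$ begins with $x$, and its \emph{redundancy} is $N-n$. We write $r(n,k)$ for the least redundancy of a systematic linear $k$-batch code over $\F$ with $n$ information symbols.
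\end{definition}

Li and Wootters \cite{LW21} proved that $r(n,k)=\Omega(\sqrt{nk})$ for $k\ge3$. To compare this with constructions for large $k$, consider the saving in the exponent,
\[
\alpha(\gamma)=\liminf_{n\to\infty}\Bigl(1-\log_n r\bigl(n,\lceil n^{1-\gamma}\rceil\bigr)\Bigr),\qquad 0<\gamma<1 .
\]
Their theorem says that $\alpha(\gamma)\le\gamma/2$. Constructions show that $\alpha(\gamma)>0$, but the saving they achieve is only $O(\gamma^2)$ as $\gamma\to0$ (see Section~\ref{ssec:related}). The two sides thus differ by a factor of order $1/\gamma$. The lower bound uses only batches in which each symbol is requested three times. One might therefore hope that an argument using all batches would bring $\gamma/2$ down to about $\gamma^2$. We show that this is impossible.

\begin{theorem}\label{thm:main}
Fix a finite field $\F$ and $\gamma\in(0,1)$. For all sufficiently large $n$,
\[
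r\bigl(n,\lceil n^{1-\gamma}\rceil\bigr)\le n^{1-c(\gamma)},\qquad\text{where}\quad c(\gamma)=\frac{\gamma}{1200\,\log_2^2(300/\gamma)} .
\]
\end{theorem}

Together with \cite{LW21}, this gives
\[
\Omega\left(\frac{\gamma}{\log^2(2/\gamma)}\right)\le\alpha(\gamma)\le\frac{\gamma}{2}.
\]
In particular, $\alpha(\gamma)=\gamma^{1+o(1)}$ as $\gamma\to0$. Our codes are linear and systematic, so they satisfy both hypotheses of the lower bound, and they can be taken to be binary.

Theorem~\ref{thm:main} is about the order of growth of $\alpha$ near zero. We have not optimized the constants, and $c(\gamma)$ overtakes the earlier savings only for very small $\gamma$. For example, it passes $\gamma^2/8$ near $\gamma=10^{-5}$. We do not determine whether $\alpha(\gamma)=\Theta(\gamma)$. One step of the construction is probabilistic.

\begin{remark}
The construction gives more than the batch property. Every codeword symbol has a small random recovery set that contains any given position with small probability (Theorem~\ref{thm:smooth}). So, for each fixed $\gamma$, we also obtain binary linear codes of length $N$ and rate $1-N^{-\Omega(\gamma/\log^2(2/\gamma))}$ that can be locally corrected from $N^{1-\gamma}/3$ errors with $N^{\gamma}$ queries.
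\end{remark}

\subsection{Related work}\label{ssec:related}

\paragraph{Bounds for batch and PIR codes.}
A $k$-PIR code is only required to serve $k$ copies of a single request. Before \cite{LW21}, the best lower bound for linear batch codes was $\Omega(\sqrt n+k)$, and it also applies to binary linear PIR codes \cite{RV16}. Alrabiah and Guruswami \cite{AG21} gave a second proof of the bound of \cite{LW21}. The following constructions are the most relevant here.
\begin{itemize}
\item For $k=o(n^{1/3}/\log n)$, there are binary batch codes with redundancy $O(k^{3/2}\sqrt n\log n)$ \cite{PV19}. Further bounds for $k<\sqrt n$ appear in \cite{AY17,PPV20}.
\item Multiplicity codes \cite{KSY14} in $m>1/\gamma$ variables give binary $n^{1-\gamma}$-PIR codes whose saving in the exponent is $\frac{m\gamma-1}{2m(m-1)}$ \cite[Theorem~11]{AY17}. For small $\gamma$, the best choice of $m$ makes this about $\gamma^2/8$.
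\item Lifted Reed--Solomon codes \cite{GKS13} and lifted multiplicity codes give batch codes with a positive saving for every $\gamma$ \cite{HPPVY21}. The additional saving due to lifting is exponentially small in the number of variables, which must be at least $1/\gamma$. The total is still $O(\gamma^2)$.
\end{itemize}
We know of no earlier construction of batch or PIR codes whose saving is of larger order than $\gamma^2$.

\paragraph{Other notions of locality.}
Codes with well-spread random recovery sets are the smooth codes of Katz and Trevisan \cite{KT00}, and their use as batch codes goes back to \cite{IKOS04}. Locally correctable codes with constant rate and $N^{o(1)}$ queries were constructed in \cite{KMRS17}. Cohen and Yankovitz \cite{CY21} gave a method for increasing the rate of such codes. Our concern is with rate $1-N^{-c}$ for fixed $c>0$, and we make no claim about constant rate.

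\paragraph{Ideas that we borrow.}
Storing derivatives on a grid and decoding along lines is the idea behind multiplicity codes \cite{KSY14}. Bhargava, Ghosh, Kumar and Mohapatra \cite{BGKM22} use values and derivatives over a subfield to evaluate polynomials over a larger field. Discarding the terms of a tensor product that have many low-rank factors is in the spirit of the non-rigidity results of Alman and Williams \cite{AW17} and Alman \cite{Alm21}. Dvir \cite{Dvi11} showed how to turn a locally decodable code with a non-rigid generator matrix into a locally correctable code of high rate, and the first half of Step~4 below is his argument. The new ingredient is the recursive encoder of Steps~1 and~2, which can be evaluated in two different ways from the same stored symbols.

\subsection{Preliminaries}

\paragraph{Basic notation.}
For a finite set $A$, we write $\F^A$ for the space of vectors indexed by $A$, and $e_a$ for its standard basis vectors. The \emph{weight} of $v$ is $|\supp(v)|$. We identify $v$ with the linear functional $z\mapsto\langle v,z\rangle$. ``Combination'' always means linear combination. The degree of a polynomial is its total degree, and $[t^d]\,g$ is the coefficient of $t^d$ in $g$. For a tuple $x=(x_1,\dots,x_m)$ we put $x^q=(x_1^q,\dots,x_m^q)$.

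\paragraph{Dual codes.}
We specify a code by its dual $V\le\F^N$. The code $V^\perp$ has redundancy $\dim V$. If $\lambda\equiv e_i\pmod V$, then $z_i=\langle\lambda,z\rangle$ for all $z\in V^\perp$, so $\supp(\lambda)$ is a recovery set for position $i$.

\begin{definition}
A subspace $V\le\F^N$ is \emph{$(w,\rho)$-smooth} if for every $i\in[N]$ there is a random vector $\lambda_i$ with the following two properties. It always satisfies $\lambda_i\equiv e_i\pmod V$ and has weight at most $w$. For every $i'\in[N]$, we have $\Pr[i'\in\supp(\lambda_i)]\le\rho$.
\end{definition}

\begin{lemma}\label{lem:greedy}
If $V\le\F^N$ is $(w,\rho)$-smooth, $(k-1)w\rho<1$ and $n\le N-\dim V$, then $r(n,k)\le\dim V$.
\end{lemma}
\begin{proof}
Serve $k$ requests for positions of $V^\perp$ one at a time. When position $i$ is requested, at most $(k-1)w$ positions are in use, so $\supp(\lambda_i)$ avoids all of them with positive probability. Now choose an information set of $V^\perp$ and move it to the front. Set all but $n$ of its symbols to zero and delete those positions. This changes neither the redundancy nor the disjointness of the recovery sets.
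\end{proof}

\begin{lemma}\label{lem:field}
Let $\K$ and $\F$ be finite fields of characteristic $p$. If $V\le\K^N$ is $(w,\rho)$-smooth, then $\F^N$ has a $(w,\rho)$-smooth subspace of dimension at most $[\K:\F_p]\dim V$.
\end{lemma}
\begin{proof}
Take an $\F_p$-linear map $\tau:\K\to\F_p$ with $\tau(1)=1$, and apply it to vectors coordinatewise. Then $\tau(V)\le\F_p^N$ has dimension at most $[\K:\F_p]\dim V$. Moreover, $e_i-\tau(\lambda_i)\in\tau(V)$ and $\supp(\tau(\lambda_i))\subseteq\supp(\lambda_i)$. The $\F$-span of $\tau(V)$ is the required subspace.
\end{proof}

\paragraph{Interpolation.}
Let $K\subseteq\K$ be finite fields. Every linear functional on the polynomials in $\K[t]$ of degree less than $|K|$ is a combination of the evaluations at the points of $K$. We also need the following multivariate fact.

\begin{lemma}\label{lem:descent}
Let $K\subseteq K'\subseteq\K$ be finite fields, and let $P\in(K')^M$. On $M$-variate polynomials over $\K$ of degree less than $|K|$, evaluation at $P$ is a combination of at most $|K'|$ evaluations at points of $K^M$.
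\end{lemma}
\begin{proof}
Let $\theta_1,\dots,\theta_d$ be a basis of $K'$ over $K$, and write $P=\sum_i\theta_iv_i$ with $v_i\in K^M$. If $\deg H<|K|$, then $H(\sum_it_iv_i)$ has degree less than $|K|$ in each $t_i$. By Lagrange interpolation, its value at $(\theta_1,\dots,\theta_d)$ is a fixed combination of its values at the $|K'|$ points of $K^d$.
\end{proof}

\paragraph{Tensor products.}
We identify $\K^A\otimes\K^B$ with $\K^{A\times B}$. Weights of vectors and dimensions of subspaces multiply under tensor products. For a set $\E$ of vectors, $\E^{d}$ denotes the set of simple tensors $v_1\otimes\dots\otimes v_d$ with all $v_i\in\E$.

\section{Proof of the main theorem}

We deduce Theorem~\ref{thm:main} from the following result.

\begin{theorem}\label{thm:smooth}
Fix a finite field $\F$ of characteristic $p$ and an integer $L\ge2$. Let $q_0$ be a sufficiently large power of $p$, and put
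\[
N=q_0^{(4L+2)^L},\qquad w=N^{73\cdot2^{-L}} .
\]
Then $\F^N$ has a $(w,w/N)$-smooth subspace of dimension at most $N^{1-2^{-L}/(4L^2)}$.
\end{theorem}

\subsection{Sketch of the proof}

Low-degree polynomials in $m$ variables can be corrected along random lines, but their tables of values have rate only about $1/m!$. We therefore store $N$ other symbols, which we call \emph{cells}, and let them determine low-degree polynomials. We want each cell to be a combination of a few polynomial values. We also want each polynomial value to be a combination of a few cells, up to an error in a fixed space $V$ of about $\eta N$ linear functionals. On the code $V^\perp$ the errors vanish. A cell can then be recovered by writing it in terms of values, correcting those values along random lines, and returning to cells.

Multiplicity codes fit this description. Their cells are the Taylor coefficients of order less than $\Delta$ at the points of $\F_q^m$. A point of $\F_{q^2}^m$ lies on a line defined over $\F_q$, and the derivatives along that line give the value at the point. The errors span about a $1/\Delta$ fraction of all functionals, so we need $\Delta\approx1/\eta$. Computing a directional derivative takes about $\Delta^m$ cells, so the locality is about $N^{1/m}\eta^{-m}$. Optimizing over $m$ leads to the saving $\gamma^2$.

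We avoid the factor $\eta^{-m}$ by recursion. The Taylor polynomial at each grid point is stored using two copies of an encoder with half as many variables. This gives a \emph{cheap} formula for each value, which calls the smaller encoder twice. At the lower levels of the recursion, the errors of this formula span too large a space to be discarded. So we also encode the dependence on the grid point, using $2b$ further copies of the smaller encoder, where $b$ is a parameter. This gives a \emph{costly} formula for the same value, which makes no error.

The recursive calls produce tensor products of many encoders. Expand each factor as its cheap formula plus its error. The terms with many errors lie in a very small space, which we put into $V$. The other terms need the costly formula in only a few factors. As a result, each level multiplies the locality by only $\eta^{-O(b)}$, apart from factors whose product is polynomial in the final field size $Q$. After $L$ levels we have $2^L$ variables, length $N\approx Q^{2^L}$, and locality $Q^{O(1)}\eta^{-O(bL)}$.

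The encoder outputs one polynomial for each \emph{class} of cells, and a random line only randomizes the point of evaluation. Taking $b=2L$ keeps the number of classes below $\sqrt N$. A second copy of $V$, with its coordinates permuted, then spreads the reads over all cells. Since $L\approx\log(1/\gamma)$, the product $bL$ is the factor $\log^2(1/\gamma)$ in Theorem~\ref{thm:main}.

\subsection{Full proof}

Fix $L\ge2$ and put $b=2L$. For $0\le\ell\le L$, define
\[
m_\ell=2^\ell,\qquad q_\ell=q_0^{b^\ell},\qquad K_\ell=\F_{q_\ell^2},\qquad D_\ell=3^\ell q_0q_1\cdots q_\ell .
\]
Since $b$ is even, $K_\ell\subseteq\F_{q_{\ell+1}}\subseteq K_{\ell+1}$. Until the end of Step~4, all vectors and polynomials have coefficients in $\K=K_L$. Since $b\ge4$, we have $D_\ell\le3^\ell q_\ell^{4/3}$. We take $q_0$ large enough that
\begin{equation}\label{eq:param}
q_0\ge2b\qquad\text{and}\qquad(2b+2)D_\ell<q_\ell^2\quad\text{for }0\le\ell\le L .
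\end{equation}
The constants in $O(\cdot)$ may depend on $L$, but not on $q_0$.

\paragraph{Step 1: The encoders.}
An \emph{encoder of level $\ell$} consists of the following data.
\begin{itemize}
\item Finite sets $I_\ell$ and $J_\ell$, and a surjection $\pi:I_\ell\to J_\ell$ whose fibers have equal size. The set of \emph{cells} is $\Gamma_\ell=\F_{q_\ell}^{m_\ell}\times I_\ell$. The \emph{class} of the cell $(a,i)$ is $\pi(i)$.
\item A linear map sending each $z\in\K^{\Gamma_\ell}$ to a tuple $(f_j^z)_{j\in J_\ell}$ of polynomials in $m_\ell$ variables.
\item For each $i\in I_\ell$, an operator $\Lambda_i$ on polynomials. It is a combination of at most $q_\ell^4$ translations $g(x)\mapsto g(x+v)$ with $v\in K_\ell^{m_\ell}$.
\end{itemize}
These data must have three properties.
\begin{itemize}
\item[(E1)] Every $f_j^z$ has degree at most $D_\ell$.
\item[(E2)] $z(a,i)=(\Lambda_if^z_{\pi(i)})(a)$ for every $z$ and every cell $(a,i)$.
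\item[(E3)] $|\Gamma_\ell|=q_0^{(2b+2)^\ell}$ and $|J_\ell|\,D_\ell^{m_\ell}=O(|\Gamma_\ell|)$.
\end{itemize}

An encoder extends to tensor powers. For $j\in J_\ell^d$ and $z=z_1\otimes\dots\otimes z_d$, put
\[
f_j^z(X_1,\dots,X_d)=f_{j_1}^{z_1}(X_1)\cdots f_{j_d}^{z_d}(X_d),
\]
where each $X_t$ is a block of $m_\ell$ variables. Extend this linearly to all $z\in\K^{\Gamma_\ell^d}$. These polynomials have degree at most $dD_\ell$. For $i\in I_\ell^d$, apply $\pi$ coordinatewise, and let $\Lambda_i$ act as $\Lambda_{i_t}$ on the block $X_t$. Then $\Lambda_i$ is a combination of at most $q_\ell^{4d}$ translations, and (E2) continues to hold, as one checks on simple tensors.

At level $0$, the sets $I_0$ and $J_0$ have one element each. We let $f^z$ be the polynomial of degree less than $q_0$ that agrees with $z$ on $\F_{q_0}$, and we let $\Lambda$ be the identity. Properties (E1)--(E3) are immediate.

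Now suppose that the encoder of level $\ell<L$ has been built. Write $I,J,\Gamma,D$ for $I_\ell,J_\ell,\Gamma_\ell,D_\ell$, and put
\[
s=q_\ell,\qquad q=q_{\ell+1}=s^b,\qquad m=2m_\ell,\qquad \Delta=2D+1 .
\]
By \eqref{eq:param}, we have $\Delta\le s^2\le q$.

Let $\Tr(t)=t+t^s+\dots+t^{s^{b-1}}$. For $x=(x_1,\dots,x_m)$, let $\varphi(x)$ be the list of the $bm$ polynomials $\Tr(\beta x_t)$, where $t\in[m]$ and $\beta$ runs over a fixed basis of $\F_q$ over $\F_s$. The map $\varphi$ has degree $q/s$ and coefficients in $\F_q$. It satisfies the polynomial identity $\varphi(x-y)=\varphi(x)-\varphi(y)$. It also restricts to a bijection from $\F_q^m$ to $\F_s^{bm}=(\F_s^{m_\ell})^{2b}$, which we use to identify $\F_q^m\times I^{2b}$ with $\Gamma^{2b}$. Set
\[
I_{\ell+1}=I^{2b}\times\Gamma^2,\qquad J_{\ell+1}=I^{2b}\times J^2,\qquad\text{so that}\quad\Gamma_{\ell+1}=\Gamma^{2b}\times\Gamma^2 .
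\]
The new surjection sends $(i,c)$ to $(i,j)$, where $j\in J^2$ is the class of $c\in\Gamma^2$. Its fibers have equal size.

Let $z\in\K^{\Gamma_{\ell+1}}$. Applying the $(2b+2)$-th tensor power of the level-$\ell$ encoder to $z$ gives polynomials $H_{j',j}(X,u)$, indexed by $j'\in J^{2b}$ and $j\in J^2$. They have degree at most $2bD$ in the $bm$ variables $X$, and at most $2D$ in the $m$ variables $u$. For $(i,j)\in J_{\ell+1}$, define
\begin{align*}
h_{i,j}(x,u)&=(\Lambda_iH_{\pi(i),j})(\varphi(x),u),\quad\text{where $\Lambda_i$ acts on $X$},\\
F_{i,j}(x,y)&=\text{the part of $h_{i,j}(x-y,y)$ of degree less than $\Delta$ in $y$},\\
\tilde f_{i,j}(x)&=F_{i,j}(x,\,x-x^q).
\end{align*}
All three depend linearly on $z$. The encoder of level $\ell+1$ outputs the polynomials $\tilde f_{i,j}$. Both $h_{i,j}$ and $F_{i,j}$ have degree at most $2bDq/s$ in $x$.

For $a\in\F_q^m$, let $z(a,i,\cdot)\in\K^{\Gamma^2}$ denote the corresponding slice of $z$. Property (E2), applied to the first $2b$ factors, gives
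\begin{equation}\label{eq:slice}
h_{i,j}(a,u)=f_j^{z(a,i,\cdot)}(u)\qquad\text{for all }a\in\F_q^m .
\end{equation}

\begin{claim}\label{cl:taylor}
For $a\in\F_q^m$, the part of $\tilde f_{i,j}(a+u)$ of degree less than $\Delta$ in $u$ equals $h_{i,j}(a,u)$.
\end{claim}
\begin{proof}
Work modulo the ideal $(u_1,\dots,u_m)^\Delta$, which contains each $u_t^q$ because $\Delta\le q$. Since $a^q=a$,
\[
\tilde f_{i,j}(a+u)=F_{i,j}(a+u,\,u-u^q)\equiv F_{i,j}(a+u,\,u)\equiv h_{i,j}(a,u).
\]
The last polynomial has degree at most $2D<\Delta$.
\end{proof}

\begin{claim}
There are operators $\Lambda_{(i,c)}$ that complete this construction to an encoder of level $\ell+1$.
\end{claim}
\begin{proof}
Since $s\ge2b$, the degree of $\tilde f_{i,j}$ is at most
\[
2bDq/s+2Dq\le3qD=D_{\ell+1}.
\]
This is (E1). For (E3), we have $|\Gamma_{\ell+1}|=|\Gamma|^{2b+2}$ and
\[
|J_{\ell+1}|\,D_{\ell+1}^m=3^m\cdot q^m|I|^{2b}\cdot\bigl(|J|D^{m_\ell}\bigr)^2=O\bigl(|\Gamma|^{2b}\cdot|\Gamma|^2\bigr).
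\]

For (E2), let $c\in\Gamma^2$ have class $j$. By \eqref{eq:slice} and (E2) at level $\ell$, the entry $z(a,i,c)$ is a combination of at most $s^8$ values $h_{i,j}(a,u)$. The points $u\in K_\ell^m$ and the coefficients depend only on $c$. By Claim~\ref{cl:taylor},
\[
h_{i,j}(a,u)=\sum_{d<\Delta}[t^d]\,\tilde f_{i,j}(a+tu).
\]
As $D_{\ell+1}<q^2$, the right side is a fixed combination of the values $\tilde f_{i,j}(a+tu)$ with $t\in K_{\ell+1}$. Hence $z(a,i,c)=(\Lambda_{(i,c)}\tilde f_{i,j})(a)$, where $\Lambda_{(i,c)}$ is a combination of at most $s^8q^2\le q^4$ translations by vectors in $K_{\ell+1}^m$. This operator does not depend on $a$ or $z$.
\end{proof}

\paragraph{Step 2: Two ways to evaluate.}
For $j\in J_\ell$ and $P\in K_\ell^{m_\ell}$, let $\ev_{j,P}\in\K^{\Gamma_\ell}$ be the functional $z\mapsto f_j^z(P)$. Let $\E_\ell$ be the set of all these vectors. Evaluating a polynomial of the $d$-th tensor power at a point with coordinates in $K_\ell$ is then a member of $\E_\ell^d$.

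We keep the notation of the recursive step. The next two claims give the costly formula and the cheap formula.

\begin{claim}\label{cl:costly}
Every vector in $\E_{\ell+1}$ is a combination of at most $q^{12}$ members of $\E_\ell^{2b+2}$.
\end{claim}
\begin{proof}
Let $P\in K_{\ell+1}^m$ and put $v=P-P^q$. By the definition of $F_{i,j}$,
\[
\tilde f_{i,j}(P)=F_{i,j}(P,v)=\sum_{d<\Delta}[t^d]\,h_{i,j}(P-tv,\,tv).
\]
The polynomial $h_{i,j}(P-tv,tv)$ has degree at most $2bDq/s+2D<q^2$ in $t$. So $\tilde f_{i,j}(P)$ is a combination of $q^2$ values of $h_{i,j}$ at points with coordinates in $K_{\ell+1}$.

By the definition of $h_{i,j}$, each of these is a combination of at most $s^{8b}=q^8$ values of $H_{\pi(i),j}$, again at points with coordinates in $K_{\ell+1}$. This polynomial has degree at most $(2b+2)D<|K_\ell|$. By Lemma~\ref{lem:descent}, each such value is a combination of at most $q^2$ values at points with coordinates in $K_\ell$. None of the points or coefficients depends on $z$.
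\end{proof}

\begin{claim}\label{cl:cheap}
There is a subspace $W\le\K^{\Gamma_{\ell+1}}$ of dimension $O(|\Gamma_{\ell+1}|/s)$ with the following property. Every $\ev\in\E_{\ell+1}$ is congruent modulo $W$ to a combination $\ch$ of at most $q^3$ vectors of the form $e_c\otimes\xi$, with $c\in\Gamma^{2b}$ and $\xi\in\E_\ell^2$.
\end{claim}
\begin{proof}
Let $\ev$ be the functional $z\mapsto\tilde f_{i,j}(P)$. Fix $\theta\in K_{\ell+1}\setminus\F_q$, and write $P=a+\theta v$ with $a,v\in\F_q^m$. Put
\begin{equation}\label{eq:line}
g(t)=\tilde f_{i,j}(a+tv)=F_{i,j}\bigl(a+tv,\,(t-t^q)v\bigr).
\end{equation}
Let $\bar g$ be the remainder of $g$ modulo $(t^q-t)^\Delta$. Then $\langle\ev,z\rangle=g(\theta)$, and we define $\ch$ by $\langle\ch,z\rangle=\bar g(\theta)$.

\emph{The vector $\ch$ has the stated form.}
By the Chinese remainder theorem, $\bar g(\theta)$ is a linear function of the residues of $g(\tau+t)$ modulo $t^\Delta$, for $\tau\in\F_q$. By Claim~\ref{cl:taylor}, the residue at $\tau$ is $h_{i,j}(a+\tau v,\,tv)$. This polynomial in $t$ has degree less than $\Delta\le q$, so it is determined by its values on $\F_q$. Using \eqref{eq:slice}, we see that $\bar g(\theta)$ is a fixed combination of the $q^2$ values
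\[
f_j^{z(a+\tau v,\,i,\,\cdot)}(\tau'v),\qquad\tau,\tau'\in\F_q .
\]
These polynomials have degree at most $2D<|K_\ell|$. By Lemma~\ref{lem:descent}, each value is a combination of at most $q$ values of the same polynomial at points of $K_\ell^m$. As a functional of $z$, each of the latter has the form $e_c\otimes\xi$, with $c=(a+\tau v,i)$.

\emph{The errors lie in a small space.}
Write $F_{i,j}(x,y)=\sum_{|\nu|<\Delta}F_{i,j,\nu}(x)\,y^\nu$, where $\nu$ runs over multi-indices. Call $\nu$ \emph{high} if
\[
\Delta-2bD/s\le|\nu|<\Delta .
\]
There are at most $(2bD/s)\Delta^{m-1}=O(D^m/s)$ high multi-indices. Let $Z$ be the space of all $z$ such that $F_{i,j,\nu}=0$ for all $(i,j)\in J_{\ell+1}$ and all high $\nu$. Put $W=Z^\perp$.

The term indexed by $\nu$ contributes to \eqref{eq:line} a polynomial of degree at most $2bDq/s+q|\nu|$. This is less than $q\Delta$ unless $\nu$ is high. So for $z\in Z$ we have $g=\bar g$, and therefore $\ev-\ch\in W$.

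It remains to bound the codimension of $Z$. Consider all families $(G_{j'})_{j'\in J^{2b}}$ of polynomials in $X$ of degree at most $2bD$. Let $\mathcal U$ be the space of the resulting tuples
\[
\Bigl((\Lambda_iG_{\pi(i)})(\varphi(x))\Bigr)_{i\in I^{2b}} .
\]
Since $bm=2bm_\ell$, property (E3) gives
\[
\dim\mathcal U\le|J|^{2b}(2bD+1)^{bm}=O(|\Gamma|^{2b}).
\]
Fix $j\in J^2$. For each $j'\in J^{2b}$, expand
\[
H_{j',j}(X-\varphi(y),\,y)=\sum_\nu G_{j',\nu}(X)\,y^\nu .
\]
Each $G_{j',\nu}$ has degree at most $2bD$. The operators $\Lambda_i$ commute with translations, and $\varphi(x-y)=\varphi(x)-\varphi(y)$. Hence
\[
h_{i,j}(x-y,y)=\sum_\nu(\Lambda_iG_{\pi(i),\nu})(\varphi(x))\,y^\nu .
\]
Thus, for every $j$ and every $\nu$ with $|\nu|<\Delta$, the whole tuple $(F_{i,j,\nu})_{i\in I^{2b}}$ lies in $\mathcal U$. Requiring it to vanish imposes at most $\dim\mathcal U$ linear conditions on $z$. Using (E3) again, with $m=2m_\ell$, we obtain
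\[
\dim W\le|J|^2\cdot O(D^m/s)\cdot\dim\mathcal U=O\bigl(|\Gamma|^{2b+2}/s\bigr).\qedhere
\]
\end{proof}

\paragraph{Step 3: Sparse evaluation modulo a small space.}
We now combine the two formulas. Although we need the next lemma only for $d=1$, the induction uses all $d$. The point is that the exponent of $1/\eta$ does not depend on $d$.

\begin{lemma}\label{lem:sparse}
Let $0\le\ell\le L$, $d\ge1$ and $0<\eta<1$. There is a subspace $V\le\K^{\Gamma_\ell^d}$ of dimension $O(\eta|\Gamma_\ell|^d)$ such that every member of $\E_\ell^d$ is congruent modulo $V$ to a vector of weight
\[
O\bigl(q_\ell^{6d}\,\eta^{-24b\ell}\bigr).
\]
The implied constants depend only on $L$ and $d$.
\end{lemma}
\begin{proof}
We use induction on $\ell$. For $\ell=0$, take $V=0$, since there are only $q_0^d$ coordinates.

Assume the lemma at level $\ell$, and keep the notation $s,q,\Gamma,W$ from above. Let $t\ge1$ be the least integer with $s^{-t}\le\eta$. Then
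\begin{equation}\label{eq:t}
q^{t-1}=s^{b(t-1)}\le\eta^{-b}.
\end{equation}
For $T\subseteq[d]$, consider the subspace of $(\K^{\Gamma_{\ell+1}})^{\otimes d}$ that has $W$ in the factors indexed by $T$ and the whole space in the others. Let $V_*$ be the sum of these subspaces over all $T$ of size $t$. If $t>d$, then $V_*=0$. In either case, Claim~\ref{cl:cheap} gives
\[
\dim V_*=O\bigl(s^{-t}|\Gamma_{\ell+1}|^d\bigr)=O\bigl(\eta|\Gamma_{\ell+1}|^d\bigr).
\]

Let $\ev_1,\dots,\ev_d\in\E_{\ell+1}$, and let $\ch_1,\dots,\ch_d$ be the vectors given by Claim~\ref{cl:cheap}. Expand
\[
\ev_1\otimes\dots\otimes\ev_d=\bigotimes_{i=1}^d\bigl(\ch_i+(\ev_i-\ch_i)\bigr).
\]
Every term with at least $t$ factors $\ev_i-\ch_i$ lies in $V_*$. Discard these terms, and multiply out the differences in the others. For $T\subseteq[d]$, let $u_T$ be the tensor whose $i$-th factor is $\ev_i$ if $i\in T$ and $\ch_i$ otherwise. We find that $\ev_1\otimes\dots\otimes\ev_d$ is congruent modulo $V_*$ to a combination of the $u_T$ with $|T|\le t-1$.

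Fix such a $T$. Apply Claim~\ref{cl:costly} to the factors in $T$ and Claim~\ref{cl:cheap} to the rest. Reorder the $(2b+2)d$ copies of $\Gamma$, in a way that depends only on $T$. Then $u_T$ is a combination of at most $q^{3d+12|T|}$ vectors $e_c\otimes\xi$, where
\[
c\in\Gamma^{2b(d-|T|)},\qquad\xi\in\E_\ell^{d_T},\qquad d_T=2d+2b|T| .
\]
Let $V'_T$ be the subspace given by the induction hypothesis for $d_T$ and $\eta$, and put
\[
V_T=\K^{\Gamma^{2b(d-|T|)}}\otimes V'_T .
\]
This space has dimension $O(\eta|\Gamma_{\ell+1}|^d)$, and it does not depend on $\ev_1,\dots,\ev_d$. Modulo $V_T$, the tensor $u_T$ is congruent to a vector of weight
\[
O\bigl(q^{3d+12|T|}\,s^{6d_T}\,\eta^{-24b\ell}\bigr)
=O\bigl(q^{(3+12/b)d}\,q^{24|T|}\,\eta^{-24b\ell}\bigr)
=O\bigl(q^{6d}\,\eta^{-24b(\ell+1)}\bigr).
\]
The last step uses $b\ge4$ and \eqref{eq:t}. There are at most $2^d$ sets $T$, so $V=V_*+\sum_{|T|\le t-1}V_T$ has the required properties.
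\end{proof}

\paragraph{Step 4: Spreading the reads.}
From now on we use only level $L$. Write $\Gamma=\Gamma_L$, $J=J_L$, $Q=q_L$ and $m=2^L$. By (E3), we have $|\Gamma|=N$. Since $b=2L$, Bernoulli's inequality gives $\frac12<\bigl(\frac b{b+1}\bigr)^L<1$. Therefore
\begin{equation}\label{eq:kappa}
Q=N^\kappa,\qquad\text{where}\quad\kappa=\Bigl(\frac{b}{2b+2}\Bigr)^L\in\bigl(2^{-L-1},\,2^{-L}\bigr).
\end{equation}
All classes have the same size, which is at least $Q^m>\sqrt N$. Hence $|J|^2<N$. Put
\[
\eta=Q^{-1/(bL)}=Q^{-1/(2L^2)} .
\]

\begin{claim}\label{cl:one}
There are a subspace $V\le\K^\Gamma$ of dimension $O(\eta N)$, a number $\omega=O(Q^{36})$, and functions $\mu_j:\Gamma\to[0,\infty)$ for $j\in J$, with the following properties.
\begin{itemize}
\item[(a)] For each cell $c$, say of class $j$, there is a random vector $\lambda_c\equiv e_c\pmod V$ of weight at most $\omega$ such that $\Pr[c'\in\supp(\lambda_c)]\le\mu_j(c')$ for all $c'\in\Gamma$.
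\item[(b)] $\sum_{c\in\Gamma}\mu_j(c)\le\omega$ for each $j\in J$.
\item[(c)] $\sum_{j\in J}\mu_j(c)\le\omega|J|/(\eta N)$ for each $c\in\Gamma$.
\end{itemize}
\end{claim}
\begin{proof}
Apply Lemma~\ref{lem:sparse} with $\ell=L$ and $d=1$. It gives a space $V$ of dimension $O(\eta N)$ and vectors $v_{j,P}\equiv\ev_{j,P}\pmod V$ of weight at most $w_0=O(Q^{30})$.

Call a cell \emph{heavy} if it lies in $\supp(v_{j,P})$ with probability more than $w_0/(\eta N)$, for uniformly random $(j,P)\in J\times\K^m$. There are at most $\eta N$ heavy cells. For each heavy cell $c$, add $e_c$ to $V$ and set the coordinate $c$ of every $v_{j,P}$ to zero. The congruences still hold. Now put
\[
\omega=Q^6w_0,\qquad\mu_j(c)=Q^6\Pr_{P\in\K^m}\bigl[c\in\supp(v_{j,P})\bigr].
\]
Properties (b) and (c) follow.

For (a), property (E2) writes $e_c$ as a combination of at most $Q^4$ vectors $\ev_{j,P}$. A univariate polynomial of degree less than $|\K|-1$ sums to zero over $\K$, and $D_L<Q^2-1$ by \eqref{eq:param}. So, for every $y\in\K^m$,
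\[
\ev_{j,P}=-\sum_{t\in\K\setminus\{0\}}\ev_{j,P+ty}\equiv-\sum_{t\in\K\setminus\{0\}}v_{j,P+ty}\pmod V .
\]
Choose $y$ uniformly at random and substitute. This gives a vector $\lambda_c\equiv e_c$ that is a combination of at most $Q^6$ vectors $v_{j,P'}$, in each of which $P'$ is uniformly distributed. A union bound gives (a).
\end{proof}

For $j\in J$, let $A_j\subseteq\Gamma$ be the set of cells of class $j$. For $A\subseteq\Gamma$, write $\mu_j(A)=\sum_{c\in A}\mu_j(c)$. Put $M=\omega/(\eta|J|)$.

\begin{claim}\label{cl:perm}
There is a permutation $\sigma$ of $\Gamma$ such that $\mu_j(\sigma(A_{j'}))\le(2+2\ln N)M$ for all $j,j'\in J$.
\end{claim}
\begin{proof}
Choose $\sigma$ uniformly at random, fix $j$ and $j'$, and let $A=\sigma(A_{j'})$. This is a uniformly random set of $N/|J|$ cells, so $\Pr[B\subseteq A]\le|J|^{-|B|}$ for every $B\subseteq\Gamma$. By Claim~\ref{cl:one}(c) and $|J|^2<N$, every $\mu_j(c)$ is at most $M$. Using $\exp(x)\le1+2x$ on $[0,1]$, and then Claim~\ref{cl:one}(b), we get
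\[
\mathbb E\exp\Bigl(\frac{\mu_j(A)}M\Bigr)
\le\mathbb E\prod_{c\in A}\Bigl(1+\frac{2\mu_j(c)}M\Bigr)
\le\prod_{c\in\Gamma}\Bigl(1+\frac{2\mu_j(c)}{M|J|}\Bigr)
\le\exp(2).
\]
By Markov's inequality, the desired bound fails for this pair with probability at most $N^{-2}$. There are fewer than $N$ pairs.
\end{proof}

Let $\sigma$ act on $\K^\Gamma$ by $e_c\mapsto e_{\sigma(c)}$, and put $\widehat V=V+\sigma(V)$.

\begin{claim}\label{cl:two}
If $q_0$ is large enough, then $\widehat V$ is $(Q^{73},Q^{73}/N)$-smooth.
\end{claim}
\begin{proof}
Let $c$ be a cell of class $j$. Draw $\lambda_c$, and write it as a combination of basis vectors $e_{\sigma(c')}$. Replace each $e_{\sigma(c')}$ by $\sigma(\lambda_{c'})$, using a fresh sample of $\lambda_{c'}$. These two vectors are congruent modulo $\sigma(V)$. The result is therefore congruent to $e_c$ modulo $\widehat V$, and its weight is at most $\omega^2=O(Q^{72})$.

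By Claims~\ref{cl:one} and~\ref{cl:perm}, a given cell $\sigma(c'')$ lies in its support with probability at most
\begin{align*}
\sum_{j'\in J}\ \sum_{c'\in A_{j'}}\mu_j(\sigma(c'))\,\mu_{j'}(c'')
&\le(2+2\ln N)M\sum_{j'\in J}\mu_{j'}(c'')\\
&\le\frac{(2+2\ln N)\,\omega^2}{\eta^2N}.
\end{align*}
Since $\eta^{-2}\le Q^{1/4}$ and $\ln N=O(\log Q)$, this is at most $Q^{73}/N$ for large $q_0$.
\end{proof}

\paragraph{Step 5: Conclusion.}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Apply Lemma~\ref{lem:field} to $\widehat V$. By Claim~\ref{cl:two}, we obtain a $(Q^{73},Q^{73}/N)$-smooth subspace of $\F^N$ of dimension
\[
O(\eta N\log Q)=O\bigl(N^{1-\kappa/(2L^2)}\log N\bigr).
\]
By \eqref{eq:kappa}, we have $Q^{73}\le w$. We also have $\kappa>2^{-L-1}$, and $\kappa$ depends only on $L$. So the dimension is at most $N^{1-2^{-L}/(4L^2)}$ for large $q_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
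Let $L=\lceil\log_2(146/\gamma)\rceil$, so that
\[
146\cdot2^{-L}\le\gamma,\qquad2^{-L}>\gamma/292,\qquad L<\log_2(292/\gamma).
\]
Given a large $n$, let $q_0$ be the least power of $p$ for which $N=q_0^{(4L+2)^L}$ is at least $2n$. Then $N=O(n)$, with a constant that depends on $p$ and $\gamma$.

Let $V$ be the subspace from Theorem~\ref{thm:smooth}. For large $n$ we have $\dim V\le N/2$, and so $n\le N-\dim V$. For $k=\lceil n^{1-\gamma}\rceil$,
\[
(k-1)\cdot w\cdot\frac wN<N^{1-\gamma}\cdot N^{146\cdot2^{-L}-1}\le1 .
\]
Lemma~\ref{lem:greedy} now gives $r(n,k)=O\bigl(n^{1-2^{-L}/(4L^2)}\bigr)$. Finally,
\[
\frac{2^{-L}}{4L^2}>\frac{\gamma}{1168\,\log_2^2(292/\gamma)}>c(\gamma),
\]
so $r(n,k)\le n^{1-c(\gamma)}$ for all sufficiently large $n$.
\end{proof}

\end{document}
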